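# Meeting Utility Constraints at the Least Privacy Loss: The Many-Query Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility constraint asks a private release to fall, with probability at least $\rho$, in a preferred region that may depend on the true answer. We study the least privacy loss compatible with such a constraint for $k$ real queries of sensitivity $\Delta$. We let $k\to\infty$ with $\epsilon$ fixed, and the mechanism sees the data through the true answers. To each family of regions we attach a number $\mu$, whose square is the least Fisher information of a mechanism that always meets the constraint. Up to an enlargement of the regions by an arbitrarily small multiple of $\Delta\sqrt k$ per query, every mechanism has $\delta(\epsilon)\ge\rho G_\mu(\epsilon)-o(1)$, where $G_\mu$ is the Gaussian privacy profile. The regions may have any shape, and the noise need not be additive or independent. For arbitrary regions, the bound is attained on average over the signs of the change between neighbors. It is attained under standard differential privacy for three classes: one data-dependent region per query, Lipschitz average losses on a bounded range, and sign-symmetric error regions. In the last class, $\mu$ is given by the first Dirichlet eigenvalue of the region. In particular, the sharp constant for the maximum error of $k$ queries is $\pi$.

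## 1. Introduction

An analyst who deploys differential privacy (DP) [2] often knows the accuracy that an application needs before choosing a privacy budget. Jiang et al. [1] express such a requirement for a query $Q$ as

$$\Pr[M(X)\in S(Q(X))]\ge\rho\quad\text{for every dataset }X. \tag{1}$$

Here $S(Q(X))$ is the preferred region and $\rho$ is the confidence. Their privacy-boosting mechanism takes a standard kernel mechanism and increases its density on the preferred region. They tune this construction and compare it with the Gaussian mechanism.

This leaves open how small the privacy loss can be when all mechanisms satisfying (1) compete. The question is hardest for many queries. A mechanism may then correlate its errors, bias its answers, and adapt its noise to the true values. Central limit theorems for independent noise do not apply to it.

We answer the question asymptotically, as the number of queries grows and $\epsilon$ stays fixed. The argument has two steps.

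First, we perturb the input of an arbitrary mechanism slightly and disclose a few perturbed coordinates. For a change of the input with random signs, the privacy loss then becomes Gaussian conditionally on the output. Its variance is the squared length of the score, the gradient of the log-likelihood.

Second, we boost the outputs that are accurate and have a short score. This reweighting barely changes the score. A single $(\epsilon,\delta)$ guarantee therefore yields a mechanism that always meets a slightly relaxed constraint and has small Fisher information.

The resulting lower bound holds for every family of regions. We match it under standard DP in three settings.

**One data-dependent region per query.** Each query has its own arbitrary regions, for example a relative-error interval. Up to a small enlargement of the regions, the least Fisher informations of the individual queries add. Answering the queries separately is asymptotically optimal.

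**Average loss on a fixed range.** The average of a Lipschitz loss must stay below a level that may depend on the true answers. This includes relative error in an $\ell_p$ norm. The optimum is a rate–distortion function with Fisher information in place of mutual information.

**Data-independent region.** The error must lie in a set $K$ that is invariant under sign changes of the coordinates. Up to a small enlargement, $\mu=2\Delta\sqrt{\lambda(K)}$, where $\lambda(K)$ is the first Dirichlet eigenvalue.

The contributions are as follows.

1. We prove a central limit theorem, over random signs, for the privacy loss of an arbitrary mechanism after a small modification (Theorem 1).
2. We prove an asymptotic lower bound for every constraint of the form (1), and show that it is tight for the sign-averaged profile up to a small enlargement of the regions (Theorem 2).
3. We determine the asymptotically optimal DP profile in the three settings above (Theorems 3–5).
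4. We obtain explicit constants. For fixed $\epsilon$ and $0<\delta<\rho$, the least maximum error is $(\pi+o(1))\Delta\sqrt k/\mu$, where $\rho G_\mu(\epsilon)=\delta$.

### 1.1. Related works

For one query, optimal or canonical additive noise was studied by Geng and Viswanath [3] and by Awan and Vadhan [4]. Jiang et al. [1] allow data-dependent regions and optimize within their own family of mechanisms. We use their constraint and their idea of reweighting a kernel. We do not use their privacy accounting.

Dong, Roth and Su [5] proved that compositions of many weak mechanisms approach Gaussian DP. The closest result to Theorem 1 is by Dong, Su and Zhang [6]. They show that certain high-dimensional log-concave additive noises are asymptotically Gaussian DP in most directions, with a parameter given by Fisher information. Theorem 1 starts from any mechanism, which is what makes a general lower bound possible.

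Alghamdi et al. [7] optimize independent additive noise at small sensitivity by minimizing Fisher information. Farokhi and Sandberg [8] minimize the Fisher information of additive noise confined to a region. Both arrive at Schrödinger equations. The squared-cosine densities used below go back to Huber [9]. We show that these variational problems also bound the $(\epsilon,\delta)$ profile of correlated and non-additive mechanisms.

Wei, Bienstock and Polychroniadou [10] prove that Gaussian noise is asymptotically optimal, at high privacy, among additive mechanisms with a given mean squared error. Nikolov and Tang [11] prove approximate optimality among unbiased mechanisms for $\ell_p$ error. For maximum error, the order $\Delta\sqrt{k\log(1/\delta)}/\epsilon$ was established in [12], [13], [14], without the leading constant.

Two of our tools come from other fields. Reducing posterior correlations by disclosing random coordinates is due to Montanari [15] and to Barak, Raghavendra and Steurer [16]. The second-moment computation with two posterior samples follows the cavity method [17].

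## 2. Preliminaries of Differential Privacy

There are $k$ non-adaptive real queries, each of sensitivity $\Delta$. We measure answers in units of $\Delta\sqrt k$. The neighbors of a vector $q=Q(X)\in\mathbb R^k$ are then $q+v/\sqrt k$ with $v\in[-1,1]^k$. We write $|\cdot|$ for the Euclidean norm and $uv$ for the coordinatewise product.

A mechanism $M$ maps $q$ to a random output $y$. The output contains an answer and possibly other information, and $y\in S(q)$ means that the answer lies in $S(q)$. The mechanism has *confidence $\rho$ for $S$* if $\Pr[M(q)\in S(q)]\ge\rho$ for all $q$. The enlarged regions are

$$S^\eta(q)=\bigcup_{\|x-q\|_\infty\le\eta}S(x).$$

All families of regions are assumed to have measurable graphs.

**Definition 1 (Privacy profiles).** Let $H_\epsilon(P\|P')=\sup_E\{P(E)-e^\epsilon P'(E)\}$ for $\epsilon\ge0$, and let $u$ be uniform on $\{-1,1\}^k$. Set

$$\delta_M(\epsilon)=\sup_{q,v}H_\epsilon\big(M(q+v/\sqrt k)\,\|\,M(q)\big),$$

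$$\bar\delta_M(\epsilon)=\sup_{q,v}\mathbb E_uH_\epsilon\big(M(q+uv/\sqrt k)\,\|\,M(q)\big).$$

Thus $M$ is $(\epsilon,\delta)$-DP exactly when $\delta_M(\epsilon)\le\delta$. The *sign-averaged profile* $\bar\delta_M$ is at most $\delta_M$. We write $\delta^*(\epsilon)$ for the infimum of $\delta_M(\epsilon)$ over mechanisms with confidence $\rho$ for $S$.

The divergence $H_\epsilon$ is jointly convex and decreases under post-processing. Moving both arguments by $t$ in total variation changes it by at most $(1+e^\epsilon)t$. The Gaussian profile [5] is

$$G_\mu(\epsilon)=H_\epsilon\big(\mathcal N(\mu,1)\,\|\,\mathcal N(0,1)\big)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).$$

It is strictly increasing and 1-Lipschitz in $\mu$, with $G_0=0$ and $G_\infty=1$.

**Definition 2 (Cost of a constraint).** A mechanism is *regular* if it has jointly measurable densities $p(y|q)$, with respect to one $\sigma$-finite measure, that are $C^1$ in $q$. Put $\nabla=k^{-1/2}(\partial_{q_1},\dots,\partial_{q_k})$. The *score* is $s^M=\nabla\log p$, and $J_M(q)=\mathbb E|s^M|^2$. The *cost* of $S$ is

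$$\mu(S)=\inf\Big\{\sup_q\sqrt{J_M(q)}:\ M\text{ is regular with confidence 1 for }S\Big\}.$$

For $k=1$, $J_M$ is the usual Fisher information. Our lower bounds do not assume regularity.

Throughout, $o(1)$ refers to $k\to\infty$. Its rate may depend on the parameters declared fixed. It is uniform in everything else, including the mechanism, the input and $\rho$.

## 3. Privacy Boosting for Arbitrary Mechanisms

### 3.1. The Kernel Mechanism

Fix $\eta>0$ and a smooth even density $f_0$ supported in $[-\eta/4,\eta/4]$, with finite Fisher information $A^2$. Put

$$D=k^{1/10},\qquad R=\lceil k^{2/5}\rceil,\qquad f=f_0*\tfrac D\pi\operatorname{sech}(D\,\cdot).$$

Given any mechanism $M$, its *kernel mechanism* $\widetilde M$ acts on $q$ as follows.

1. Set $x=q+\xi$, where the $\xi_i$ are independent with density $f$.
2. Draw $r$ uniformly from $\{0,\dots,R-1\}$, and independent uniform indices $i_1,\dots,i_r$.
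3. Output $M(x)$ and the pairs $(i_1,x_{i_1}),\dots,(i_r,x_{i_r})$.

By a union bound, $\|\xi\|_\infty\le\eta/2$ with probability $1-o(1)$. The kernel mechanism is regular (Lemma 1), and we denote its score by $s=s(q,y)$.

### 3.2. Privacy Analysis

**Theorem 1.** *Fix $\eta>0$ and $\epsilon\ge0$. Every mechanism $M$ satisfies $\bar\delta_{\widetilde M}(\epsilon)\le\bar\delta_M(\epsilon)+o(1)$. Moreover, for all $q$ and $v\in[-1,1]^k$,*

$$\mathbb E_uH_\epsilon\big(\widetilde M(q+uv/\sqrt k)\,\|\,\widetilde M(q)\big)=\mathbb E_{y\sim\widetilde M(q)}\,G_{|vs|}(\epsilon)+o(1).$$

So every kernel mechanism behaves, on average over signs, like a mixture of Gaussian mechanisms. The score of the output identifies the component.

### 3.3. The Boosting Step

We now keep only the good components. Let $m\ge0$ and $\gamma>0$. Choose two smooth cutoffs with values in $[0,1]$:

- $c(\xi)$ equals 1 for $\|\xi\|_\infty\le\eta/2$, vanishes for $\|\xi\|_\infty\ge\eta$, and is $(4/\eta)$-Lipschitz in the Euclidean norm.
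- $h$ equals 1 near $[0,m]$, vanishes on $[m+\gamma,\infty)$, and is $(2/\gamma)$-Lipschitz.

If $p$ is the density of $\widetilde M$, the *boosted mechanism* $M_b$ has density

$$p_b(y|q)=\frac{p(y|q)\,\chi(q,y)^2}{Z(q)},\qquad \chi=h(|s|)\;\mathbb E\big[c(\xi)\mathbf 1\{y\in S(x)\}\,\big|\,y\big], \tag{2}$$

where $Z(q)=\mathbb E\chi^2$.

**Proposition 1.** *Fix $\eta,\gamma,p_0>0$. Suppose that for every $q$, with probability at least $p_0$, the kernel mechanism has both $y\in S(x)$ and $|s|\le m$. Then for large $k$, $M_b$ is regular, has confidence 1 for $S^\eta$, and satisfies*

$$\sup_q\ \mathbb E\big(|s^{M_b}|-m-\gamma\big)_+^2=o(1).$$

*In particular, $\mu(S^\eta)\le m+\gamma+o(1)$.*

### 3.4. The Optimal Privacy Profile

**Theorem 2.** *Fix $\eta>0$ and $\epsilon\ge0$. The following hold uniformly over all families $S$ and all $\rho\in(0,1]$.*

*(i) Every mechanism with confidence $\rho$ for $S$ satisfies*

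$$\delta_M(\epsilon)\ge\bar\delta_M(\epsilon)\ge\rho\,G_{\mu(S^\eta)}(\epsilon)-o(1).$$

*(ii) If $\mu(S)<\infty$, some mechanism that does not depend on $\epsilon$ has confidence $\rho$ for $S^\eta$ and satisfies*

$$\bar\delta_M(\epsilon)\le\rho\,G_{\mu(S)}(\epsilon)+o(1).$$

The factor $\rho$ in (ii) is obtained by *abstaining*: run a mechanism of confidence 1 with probability $\rho$, and otherwise return a fixed output. By convexity, this multiplies both profiles by at most $\rho$.

## 4. Case Study: Regions with a Matching DP Mechanism

All results in this section concern the standard profile $\delta_M$. In each case one sequence of mechanisms works for every fixed $\epsilon$.

### 4.1. One data-dependent region per query

Let $S(q)=\prod_iS_i(q_i)$, where the scalar families $S_i$ are arbitrary. Put $\mu_\times(S)^2=\frac1k\sum_i\mu(S_i)^2$.

**Theorem 3.** *Fix $\eta>0$ and $\epsilon\ge0$. Every mechanism with confidence $\rho$ for $S$ has*

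$$\delta_M(\epsilon)\ge\rho\,G_{\mu_\times(S^\eta)}(\epsilon)-o(1).$$

*If $\mu_\times(S)<\infty$, some mechanism with confidence $\rho$ for $S^\eta$ has $\delta_M(\epsilon)\le\rho\,G_{\mu_\times(S)}(\epsilon)+o(1)$. After deciding whether to abstain, it answers each query separately.*

Consider the relative-error regions $S_i(x)=\{y:|y-x|\le\theta|x|+\tau\}$ of [1], with fixed $\theta\in[0,1]$ and $\tau>0$. By scaling, $\mu(S_i)=c_\theta/\tau$, where $c_\theta\le c_0=\pi$ is the value of the scalar problem in Definition 2 at $\tau=1$. Enlargement by $\eta$ increases $\tau$ by at most $2\eta$. Letting $\eta\to0$ gives

$$\delta^*(\epsilon)=\rho\,G_{c_\theta/\tau}(\epsilon)+o(1).$$

### 4.2. Average loss on a fixed range

Suppose the true answers lie in $[-B,B]$. Let $d(x,y)$ be a bounded measurable loss that is Lipschitz in $x$, uniformly in $y$. Let $\Theta$ be a weakly continuous function of probability measures on $[-B,B]$. Extend both to the real line by clipping $x$ to $[-B,B]$, which preserves neighbors. With $w_q$ the empirical distribution of $q_1,\dots,q_k$, set

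$$S(q)=\Big\{y:\frac1k\sum_id(q_i,y_i)\le\Theta(w_q)\Big\},$$

$$I(t)=\sup_w\,\inf_N\Big\{\int J_N\,dw:\ \int\mathbb E\,d(x,N(x))\,dw(x)\le\Theta(w)+t\Big\}.$$

Here $w$ ranges over probability measures on $\mathbb R$, and $N$ over regular scalar mechanisms with bounded $J_N$.

**Theorem 4.** *Fix $B,d,\Theta$ and $\epsilon$. If $I(t)<\infty$ for some $t<0$, then*

$$\delta^*(\epsilon)=\rho\,G_{\sqrt{I(0)}}(\epsilon)+o(1).$$

For example, take answers in $[-B,B]$ and $d(x,y)=|x-y|^p$ with $1\le p<\infty$. The theorem then covers the region $\|y-q\|_p\le\theta\|q\|_p+\tau k^{1/p}$ for $\theta\ge0$ and $\tau>0$. Its hypothesis holds because small smooth bounded noise, followed by clipping, meets the constraint with room to spare.

### 4.3. Data-independent region

Let $S(q)=q+K$ with $K$ open and nonempty, and write $K^\eta=K+[-\eta,\eta]^k$. Define

$$\lambda(K)=\inf_{\psi\in C_c^\infty(K)\setminus\{0\}}\frac{\int\sum_i(\partial_i\psi)^2}{\int\psi^2},\qquad\mu_K=2\sqrt{\lambda(K)/k}.$$

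In the original units, $\mu_K=2\Delta\sqrt{\lambda(K)}$. Call $K$ *sign-symmetric* if $uK=K$ for all $u\in\{-1,1\}^k$.

**Theorem 5.** *Fix $\eta>0$ and $\epsilon\ge0$, and let $K$ be sign-symmetric. Every mechanism with confidence $\rho$ for $S$ has $\delta_M(\epsilon)\ge\rho\,G_{\mu_{K^\eta}}(\epsilon)-o(1)$. Some mechanism with confidence $\rho$ for $S^\eta$ has $\delta_M(\epsilon)\le\rho\,G_{\mu_K}(\epsilon)+o(1)$.*

*If $K$ is also convex and contains $[-\tau_0,\tau_0]^k$ for a fixed $\tau_0>0$, then*

$$\delta^*(\epsilon)=\rho\,G_{\mu_K}(\epsilon)+o(1).$$

The cube $(-\tau,\tau)^k$ has $\lambda=k\pi^2/(4\tau^2)$, so $\mu_K=\pi/\tau$. Since $G_\mu$ is strictly increasing, this gives the maximum-error constant stated in the introduction.

The composition setting of [1] prescribes a confidence for each release. Its joint counterpart asks that a given fraction of the answers be accurate.

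**Proposition 2.** *Fix $\epsilon\ge0$, $\tau>0$ and $\alpha\in(0,1)$. Let $K$ consist of the vectors with at least $\alpha k$ coordinates in $(-\tau,\tau)$. Choose $\omega\in(0,\pi/2)$ and $\kappa=\omega\tan\omega$ so that $1-\alpha=\cos^2\omega/(1+\kappa)$. Then*

$$\delta^*(\epsilon)=\rho\,G_\mu(\epsilon)+o(1),\qquad\mu=\frac{2\omega}\tau\sqrt{\frac\kappa{1+\kappa}}.$$

The table compares the optimal value of $\mu\tau$ with that of independent Gaussian noise. The last column is the cube.

| $\alpha$ | 0.8 | 0.9 | 0.99 | 0.999 | 1 |
|---|---|---|---|---|---|
| Optimum | 1.254 | 1.626 | 2.416 | 2.799 | $\pi$ |
| Gaussian noise | 1.282 | 1.645 | 2.576 | 3.291 | unbounded |

## 5. Discussions

### 5.1. Boosting confidence and privacy together

Consider one of the cases in which $\delta^*$ was determined above. Suppose the constraint can be met with fixed confidence $\rho$ under $(\epsilon_0,\delta_0)$-DP, where $\delta_0=\rho G_{\mu_0}(\epsilon_0)$. Then it can be met with confidence 1 and profile at most $G_{\mu_0}(\epsilon)+o(1)$ at every $\epsilon$. Raising the confidence to 1 therefore divides $\delta_0$ by $\rho$ and costs nothing in $\epsilon_0$. Tuning a mechanism to one value of $\epsilon$ gains nothing in the limit.

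### 5.2. Scope and limitations

Theorem 2(ii) cannot hold with $\delta_M$ in place of $\bar\delta_M$ for all regions. For even $k$, take $K=\{z:|z_{2i-1}+z_{2i}|<\tau\text{ for all }i\}$, which has $\mu_K=\pi/\tau$. A mechanism for $K$ answers $k/2$ sums of sensitivity $2/\sqrt k$ to within $\tau$. Theorem 5 then forces the larger parameter $\sqrt2\,\pi/\tau$.

The errors in our profiles are additive, so the results concern fixed $\delta$. They do not cover few queries or a total budget that grows with $k$. We do not claim that (2) can be sampled efficiently. A mechanism that exploits relations among particular queries, as in [18], lies outside our model and can do better.

## 6. Conclusions

For many queries and fixed $\epsilon$, one Fisher-information quantity gives an asymptotic lower bound on the privacy loss under any utility constraint. Up to a small enlargement of the regions, the bound is always tight for the sign-averaged profile. It is tight under standard DP for the three classes of Section 4. The standard profile for general regions remains open.

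## Appendix A. Properties of the Kernel Mechanism

The density $f$ is positive and has Fisher information at most $A^2$. It inherits the bounds $|f'|\le Df$ and $|f''|\le D^2f$ from the sech density. Let $F(\xi)=\prod_if(\xi_i)$ and $\sigma=\nabla\log F(x-q)$. The coordinates $\sigma_i$ are independent and centered, and

$$|\sigma_i|\le D/\sqrt k,\qquad\mathbb E\sigma_i^2\le A^2/k,\qquad\mathbb Ee^{2|\sigma|^2}\le e^{7A^2}. \tag{3}$$

The last bound uses $e^{2z}\le1+7z$ on $[0,1]$.

**Lemma 1.** *Any mechanism that post-processes $x$ is regular, with score $s=\mathbb E[\sigma|y]$. If $\phi(x,q,y)$ is bounded and $C^1$ in $q$ with bounded gradient, then*

$$\nabla\,\mathbb E[\phi|y]=\operatorname{Cov}(\phi,\sigma|y)+\mathbb E[\nabla\phi|y]. \tag{4}$$

*If $M$ is regular with bounded $J_M$, the score of $\widetilde M$ satisfies $s_i=\mathbb E[s^M_i|y]$ at every undisclosed coordinate $i$, where $s^M$ is evaluated at $x$. Consequently,*

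$$|s|\le\mathbb E\big[|s^M|\,\big|\,y\big]+o(1). \tag{5}$$

*Proof.* Let $\Pi(dx|y)$ be the conditional law of $x$ when $q=0$. Relative to the output law at $0$, the output density is

$$p(y|q)=\int\frac{F(x-q)}{F(x)}\,\Pi(dx|y).$$

The integrand and its first two derivatives in $q$ are bounded, locally uniformly in $q$. Differentiating under the integral gives the score and (4).

For the last part, condition on the disclosed indices. For almost every value of the other variables, the function $x_i\mapsto f(x_i-q_i)p_M(\cdot|x)$ is $C^1$, integrable, and has an integrable derivative. That derivative integrates to zero, which gives $\mathbb E[\sigma_i-s_i^M|y]=0$. The disclosed coordinates of $s$ have total length at most $D\sqrt{R/k}=o(1)$. Jensen's inequality now gives (5). ∎

**Lemma 2.** *For $v\in[-1,1]^k$, the law of $x$ at input $q+v/\sqrt k$ is within $O(D^2/\sqrt k)$, in total variation, of the law with density $\prod_i(1+v_i\sigma_i)$ relative to the law at input $q$.*

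*Proof.* By Taylor's theorem,

$$f(\xi_i-v_i/\sqrt k)/f(\xi_i)=1+v_i\sigma_i+O(D^2/k).$$

For large $k$, the function $1+v_i\sigma_i$ is a probability density relative to $f$ and is at least $1/2$. The $\chi^2$ divergence between the two laws in one coordinate is therefore $O(D^4/k^2)$. For the products it is $O(D^4/k)$. ∎

**Lemma 3.** *Let $a_1,\dots,a_k$ be independent and centered, with $|a_i|\le D/\sqrt k$ and $b^2=\sum_i\mathbb Ea_i^2$. For fixed $\epsilon$,*

$$\mathbb E\Big(\prod_i(1+a_i)-e^\epsilon\Big)_+=G_b(\epsilon)+o(1).$$

*Proof.* The product $\Lambda$ has mean 1, so the left side equals $1-\mathbb E\min(\Lambda,e^\epsilon)$. Expanding the logarithm and using $\operatorname{Var}(\sum_ia_i^2)\le D^4/k$ gives

$$\mathbb E\Big|\log\Lambda-\sum_ia_i+b^2/2\Big|=O(D^3/\sqrt k).$$

The $L^1$ Berry–Esseen theorem [19] bounds the Wasserstein distance between $\sum_ia_i$ and $\mathcal N(0,b^2)$ by an absolute constant times $\sum_i\mathbb E|a_i|^3/b^2$. This ratio is at most $D/\sqrt k$, and the case $b=0$ is trivial. The claim follows because $t\mapsto\min(e^t,e^\epsilon)$ is $e^\epsilon$-Lipschitz. ∎

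**Lemma 4.** *For $y\sim\widetilde M(q)$, let $C=\operatorname{Cov}(\sigma|y)$. Its Frobenius norm satisfies $\mathbb E\|C\|^2\le A^2D^2/R=o(1)$.*

*Proof.* Let $C^{(r)}$ be the conditional covariance given $M(x)$ and $r$ disclosed pairs. Disclosing $x_j$ determines $\sigma_j$. By linear regression, it lowers the expected conditional variance of $\sigma_i$ by at least

$$(C^{(r)}_{ij})^2/C^{(r)}_{jj}\ge(k/D^2)(C^{(r)}_{ij})^2,$$

with $0/0=0$. Summing over $i$ and averaging over $j$ gives

$$\mathbb E\operatorname{tr}C^{(r)}-\mathbb E\operatorname{tr}C^{(r+1)}\ge D^{-2}\,\mathbb E\|C^{(r)}\|^2.$$

Sum over $r<R$ and use $\mathbb E\operatorname{tr}C^{(0)}\le A^2$. ∎

**Lemma 5.** *Let $N_1,\dots,N_k$ be regular scalar mechanisms with bounded Fisher information. Let $M(q)=(N_i(q_i+\xi_i))_{i\le k}$, with independent randomness. For fixed $\epsilon$ and all $q,v$,*

$$H_\epsilon\big(M(q+v/\sqrt k)\,\|\,M(q)\big)\le G_b(\epsilon)+o(1),\qquad b^2=\frac1k\sum_i(J_{N_i}*f)(q_i).$$

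*Proof.* By Lemma 2 and independence, we may replace the likelihood ratio by $\prod_i(1+v_is_i)$, where $s_i=\mathbb E[\sigma_i|y_i]$. The integration by parts in Lemma 1 and Jensen's inequality give $k\,\mathbb Es_i^2\le(J_{N_i}*f)(q_i)$. Apply Lemma 3. ∎

## Appendix B. Proof of Theorem 1

For the first claim, condition on the disclosed indices. Replace $v$ by the vector $v'$ that is zero at these indices and agrees with $v$ elsewhere. This changes the law of $x$ at the shifted input by at most $RA/\sqrt k=o(1)$ in total variation.

Now condition also on $\xi$. The disclosed values agree at the two inputs. The remaining outputs are $M(q+\xi+uv'/\sqrt k)$ and $M(q+\xi)$. Their divergence, averaged over $u$, is at most $\bar\delta_M(\epsilon)$. Joint convexity proves the claim.

For the second claim, put $a=v\sigma$ and $b=vs=\mathbb E[a|y]$. Define

$$\Lambda=\mathbb E\Big[\prod_i(1+u_ia_i)\,\Big|\,y,u\Big],\qquad\Lambda_0=\prod_i(1+u_ib_i).$$

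By Lemma 2, the averaged divergence equals $\mathbb E(\Lambda-e^\epsilon)_++o(1)$. By Lemma 3, applied conditionally on $y$, we have $\mathbb E(\Lambda_0-e^\epsilon)_+=\mathbb EG_{|b|}(\epsilon)+o(1)$. It suffices to prove that $\mathbb E(\Lambda-\Lambda_0)^2=o(1)$.

Let $a'$ be an independent copy of $a$ given $y$, and write $\Psi(a,b)=\prod_i(1+a_ib_i)$. Averaging over the signs gives

$$\mathbb E(\Lambda-\Lambda_0)^2=\mathbb E\big[\Psi(a,a')-2\Psi(a,b)+\Psi(b,b)\big]. \tag{6}$$

All coordinates are at most $D/\sqrt k$ in absolute value. Hence $\Psi(a,b)=\exp(\langle a,b\rangle+O(D^4/k))$, and likewise for the other two pairs.

Given $y$, both $\langle a,a'\rangle$ and $\langle a,b\rangle$ have mean $|b|^2$. Their conditional variances are at most $\|C\|^2+2\|C\||b|^2$. By Lemma 4 and $\mathbb E|b|^2\le A^2$, the expression inside the expectation in (6) tends to zero in probability.

Finally, $\Psi(a,b)^2\le e^{|a|^2+|b|^2}$. By (3), Jensen's inequality and the Cauchy–Schwarz inequality, each of the three terms has second moment at most $e^{7A^2}$. They are uniformly integrable, so (6) tends to zero. Every bound used is uniform in $M$, $q$ and $v$. ∎

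## Appendix C. Proof of Proposition 1

Unmarked expectations refer to $\widetilde M(q)$. Let $\beta$ be the conditional expectation in (2), so that $\chi=h(|s|)\beta$.

If $\chi>0$, then $y\in S(x)$ for some $x$ with $\|x-q\|_\infty\le\eta$, so $y\in S^\eta(q)$. In that case we also have $|s|\le m+\gamma$. The hypothesis gives $\mathbb E\chi\ge p_0-o(1)$, so $Z\ge p_0^2/2$ for large $k$. By Lemma 1 and dominated convergence, $\chi$ and $Z$ are $C^1$ in $q$. Thus $M_b$ is regular and has confidence 1 for $S^\eta$.

The matrix $\nabla\sigma$ is diagonal, with entries at most $2D^2/k$ in absolute value. Formula (4) therefore gives

$$|\nabla\beta|\le\|C\|^{1/2}+\frac4{\eta\sqrt k},\qquad\|\nabla s\|\le\|C\|+\frac{2D^2}{\sqrt k}.$$

By Lemma 4, $\mathbb E|\nabla\chi|^2=o(1)$.

Next, $\nabla Z=\mathbb E[\chi^2s]+2\mathbb E[\chi\nabla\chi]$. For every unit vector $e$, (3) gives

$$\big|\mathbb E[\chi^2\langle e,s\rangle]\big|\le\big(\mathbb E\langle e,\sigma\rangle^2\big)^{1/2}\le A/\sqrt k.$$

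Hence $|\nabla Z|=o(1)$. The boosted score is $s^{M_b}=s+2\nabla\chi/\chi-\nabla Z/Z$, so

$$\mathbb E_{M_b(q)}|s^{M_b}-s|^2\le\frac{8\,\mathbb E|\nabla\chi|^2}Z+\frac{2|\nabla Z|^2}{Z^2}=o(1).$$

Since $|s|\le m+\gamma$ almost surely under $M_b(q)$, the proposition follows. ∎

## Appendix D. Proof of Theorem 2

**Part (i).** Fix $\gamma>0$. Let $m\ge0$ be any finite number with $m+2\gamma\le\mu(S^\eta)$. The kernel mechanism has $y\in S(x)$ with probability at least $\rho$.

Suppose that $\Pr[|s|>m]\le\rho-\gamma$ for every $q$. Proposition 1 with $p_0=\gamma$ would give $\mu(S^\eta)\le m+\gamma+o(1)$, which is false for large $k$. So some $q$ has $\Pr[|s|>m]>\rho-\gamma$. Theorem 1 at this $q$, with $v=(1,\dots,1)$, gives

$$\bar\delta_M(\epsilon)\ge\mathbb EG_{|s|}(\epsilon)-o(1)\ge(\rho-\gamma)G_m(\epsilon)-o(1).$$

Taking the supremum over $m$ yields $\bar\delta_M(\epsilon)\ge\rho G_{\mu(S^\eta)}(\epsilon)-3\gamma-o(1)$. This also holds trivially when no such $m$ exists. Since $\gamma$ is arbitrary, (i) follows.

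**Part (ii).** Write $\mu=\mu(S)$ and fix $\gamma>0$. Take a regular $M$ with confidence 1 for $S$ and $J_M\le(\mu+\gamma)^2$. By (3) and (5), for large $k$ its kernel mechanism satisfies $\mathbb E|s|\le m_0:=\min(\mu+2\gamma,A)$. Markov's inequality gives

$$\Pr[|s|\le m_0+\gamma]\ge\frac\gamma{A+\gamma}.$$

Proposition 1 gives a regular $M_b$ with confidence 1 for $S^\eta$ and $\mathbb E(|s^{M_b}|-\mu-4\gamma)_+^2=o(1)$ at every input.

Now form the kernel mechanism of $M_b$. By (5) and Jensen's inequality, its score satisfies $\mathbb E(|s|-\mu-4\gamma)_+=o(1)$. By Theorem 1, its sign-averaged profile is at most $G_\mu(\epsilon)+4\gamma+o(1)$.

Condition this second perturbation on $\|\xi\|_\infty\le\eta$. The profile changes by $o(1)$, and the confidence for $S^{2\eta}$ becomes 1. Then abstain with probability $1-\rho$.

To finish, run the construction with $\eta/2$ and let $\gamma\to0$ slowly with $k$. The rate in Proposition 1 does not involve $\epsilon$, so the mechanism does not depend on $\epsilon$. ∎

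## Appendix E. Proof of Theorem 3

**Upper bound.** Choose $N_i$ with confidence 1 for $S_i$ and $J_{N_i}\le\mu(S_i)^2+1/k$. Apply Lemma 5, condition each $\xi_i$ on $|\xi_i|\le\eta$, and abstain with probability $1-\rho$.

**Lower bound.** We prove that $\mu_\times(S^\eta)\le\mu(S)$ for every product family and every $\eta>0$. This gives $\mu_\times(S^\eta)\le\mu(S^{\eta/2})$, and Theorem 2(i) completes the proof.

Let $M$ be regular, with confidence 1 for $S$ and bounded $J_M$. Let $\mathcal F_i$ be the class of regular scalar mechanisms with confidence 1 for $S_i$ and bounded Fisher information. Freezing the other inputs of $M$ shows that $\mathcal F_i$ is nonempty. Put

$$c_i(T)=\inf_{N\in\mathcal F_i}\ \max_{|x|\le T}(J_N*f_0)(x).$$

Mixing mechanisms with a disclosed coin averages their Fisher informations. So the functions $J_N*f_0$ form a convex subset of $C[-T,T]$. Separate it from the open convex set of functions that are everywhere below $c_i(T)$. This gives a probability measure $w_i$ with

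$$\int J_N\,d(w_i*f_0)\ge c_i(T)\quad\text{for all }N\in\mathcal F_i.$$

Draw the inputs $q_j$ independently from $w_j*f_0$. Leaving input $i$ free and disclosing the others turns $M$ into a member of $\mathcal F_i$. Summing over $i$ gives $\frac1k\sum_ic_i(T)\le\sup J_M$. The same bound holds for the increasing limits $c_i=\lim_{T\to\infty}c_i(T)$.

It remains to show that $\mu(S_i^\eta)^2\le c_i$. Adding noise $f_0$ before running $N\in\mathcal F_i$ gives a regular mechanism with confidence 1 for $S_i^\eta$. By the Cauchy–Schwarz inequality, its Fisher information is at most $J_N*f_0$. For any $\gamma>0$, this can be made at most $c_i+\gamma$ on any given bounded interval.

We glue these mechanisms together. At input $x$, choose and disclose an integer $n$ with $|x/T-n|\le1$, with probability $\cos^2(\frac\pi2(x/T-n))$. Then run the mechanism for $[(n-1)T,(n+1)T]$. The Fisher information is at most $c_i+\gamma+\pi^2/T^2$ everywhere. Let $T\to\infty$ and $\gamma\to0$. ∎

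## Appendix F. Proof of Theorem 4

Mixing with a disclosed coin shows that $I$ is convex. It is nonincreasing and finite at some negative point, so it is continuous at 0. Fix a small $t>0$, and take $\eta$ small in terms of $t$.

**Lower bound.** By uniform continuity, every $y\in S^\eta(q)$ has average loss at most $\Theta(w_q)+t/2$. Let $M$ be regular, with confidence 1 for $S^\eta$ and bounded $J_M$.

Given $w$, define a scalar mechanism $N$ as follows. It places its input in a uniformly random position and fills the other positions independently from $w$. It discloses these choices, runs $M$, and answers with the chosen coordinate.

Then $\int J_N\,dw\le\sup J_M$. The mean loss of $N$ under $w$ is at most $\mathbb E\Theta(w_q)+t/2$. For large $k$ this is at most $\Theta(w)+t$, uniformly in $w$, because empirical measures on a compact interval converge uniformly in mean Wasserstein distance. Hence $\mu(S^\eta)^2\ge I(t)$, and Theorem 2(i) applies.

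**Upper bound.** Clip the input. For each $w$ on $[-B,B]$, choose $N$ that is feasible for $w*f_0$ at level $-t$ and nearly optimal. Put $\ell_N(x)=\mathbb E\,d(x,N(x))$. Then

$$\int J_N*f_0\,dw<I(-t)+t,\qquad\int\ell_N*f_0\,dw<\Theta(w)-t/2. \tag{7}$$

Both integrands are Lipschitz, so (7) persists in a neighborhood of $w$. By compactness, finitely many mechanisms $N$ suffice. Moreover, there is a radius such that on every Wasserstein ball of that radius, one of them satisfies (7) throughout.

Release a large but fixed number of moments of $w_q$, with Gaussian noise of standard deviation $k^{-1/4}$. Each moment has sensitivity $O(k^{-1/2})$, so this release differs by $o(1)$ in total variation between neighbors. With probability $1-o(1)$, it locates $w_q$ well enough to select an $N$ satisfying (7) at $w_q$.

Output $(N(q_i+\xi_i))_i$. Replacing $f_0$ by $f$ changes the integrands in (7) by $o(1)$ uniformly. Lemma 5 and convexity bound the profile by $G_{\sqrt{I(-t)+t}}(\epsilon)+o(1)$.

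When the selection succeeds, the expected average loss is at most $\Theta(w_q)-t/2+O(\eta)+o(1)$. By Hoeffding's inequality, the constraint holds with probability $1-o(1)$. Conditioning on it changes the profile by $o(1)$. Abstain with probability $1-\rho$, and let $t\to0$ slowly. ∎

## Appendix G. Proofs for Data-Independent Regions

**Cost and eigenvalue.** For $S(q)=q+K$ and every $\eta>0$, we claim that

$$\mu_{K^\eta}\le\mu(S)\le\mu_K. \tag{8}$$

For the upper bound, add noise with density $\psi^2$, where $\psi\in C_c^\infty(K)$ has unit $L^2$ norm.

For the lower bound, let $M$ be regular, with confidence 1 and bounded $J_M$. Write $\hat y$ for the answer in $y$. By Fubini's theorem and continuity, for almost every $y$ the function $p(y|\cdot)$ is supported in $\hat y-\overline K$. Its square root is locally in the Sobolev space $H^1$, since $J_M$ is bounded.

Let $\phi\in C_c^\infty(\mathbb R^k)$ have unit $L^2$ norm. Then $\phi\sqrt{p(y|\cdot)}$ has compact support in the open set $\hat y-K^\eta$. Apply the definition of $\lambda(K^\eta)$ to it, integrate over $y$, and use the triangle inequality:

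$$\sqrt{\lambda(K^\eta)/k}\le\|\nabla\phi\|_{L^2}+\tfrac12\sup_q\sqrt{J_M(q)}.$$

Dilating $\phi$ sends the first term to zero, which proves (8). For $k=1$, this also gives $c_0=\pi$ in Section 4.1.

**Proof of Theorem 5.** The lower bound follows from Theorem 2(i) and (8), each used with $\eta/2$.

For the upper bound, take $M$ from Theorem 2(ii) with confidence 1. We make it additive by averaging over inputs, as in [20]. Let $W$ be uniform on a very large cube, and let $\zeta$ be the answer of $M(W)$ minus $W$. Then $\zeta\in K^\eta$.

For a neighboring shift $t$, the law of $\zeta+t$ is arbitrarily close in total variation to that of the answer of $M(W+t)$ minus $W$. By convexity and post-processing,

$$\mathbb E_uH_\epsilon(\zeta+uv/\sqrt k\,\|\,\zeta)\le\bar\delta_M(\epsilon)+o(1).$$

Release $q+u\zeta$, with fresh uniform signs $u$. The error lies in $K^\eta$ by sign symmetry. For every fixed $v$, convexity bounds the divergence of this mechanism by the left side above. Abstaining and (8) complete the upper bound.

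In the convex case, $K^\eta\subseteq(1+\eta/\tau_0)K$ and $((1-\eta/\tau_0)K)^\eta\subseteq K$. Also $\mu_{aK}=\mu_K/a$ and $\mu_K\le\pi/\tau_0$. Letting $\eta\to0$ slowly proves the last claim. ∎

**Proof of Proposition 2.** Define the positive $C^1$ function

$$\psi(z)=\begin{cases}\cos(\omega z/\tau),&|z|\le\tau,\\ \cos\omega\;e^{-\kappa(|z|/\tau-1)},&|z|>\tau.\end{cases}$$

Direct integration gives $\int\psi^2=\tau(1+1/\kappa)$ and $\int\psi'^2=\omega^2/\tau$. The density proportional to $\psi^2$ has mass $\alpha$ on $(-\tau,\tau)$ and Fisher information $\mu^2$.

For the upper bound, use this additive noise in Lemma 5, with slightly larger $\alpha$, slightly smaller $\tau$, and small $\eta$. The constraint holds with probability $1-o(1)$. Condition on it and abstain with probability $1-\rho$. The bound follows because $\mu$ is continuous in $\alpha$ and $\tau$.

For the lower bound, let $\phi\in C_c^\infty(\mathbb R)$. Expanding $\int(\phi'-\phi\psi'/\psi)^2\ge0$ and integrating by parts gives

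$$\int\phi'^2\ge\frac1{\tau^2}\int\big(\omega^2\mathbf 1_{|z|<\tau}-\kappa^2\mathbf 1_{|z|\ge\tau}\big)\phi^2.$$

Apply this in each coordinate to a function supported in $K$, and sum. The result is

$$\frac{\lambda(K)}k\ge\frac{\alpha\omega^2-(1-\alpha)\kappa^2}{\tau^2}=\frac{\mu^2}4.$$

The set $K^\eta$ is the same region with $\tau+\eta$ in place of $\tau$. Apply Theorem 5 and let $\eta\to0$. ∎
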